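\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\hbeta}{{\hat\beta}}
\newcommand{\trans}{^{\top}}

\title{The Multi-Task Group Lasso Cannot Trade\\ Observations for Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider $T$ linear regressions with $n$ observations each, whose coefficients are supported on a common set of $s$ out of $M$ variables. For large $T$, the known oracle inequalities bound the prediction error of the Group Lasso by a multiple of $\sigma^2s/n$, which suggests that $M$ need not be limited in terms of $n$. We show that the single-task limitation persists for any number of tasks. If $2\le s\le n$ and $s\log(M/s)\ge 8n$, then for every design in general position the worst-case prediction risk is at least $(1-1/T)(1-s/n)\sigma^2$, even with oracle tuning. This is essentially the risk of returning the observations unchanged. For Gaussian designs and many tasks we find the worst-case error with its exact constant. If $2s\log(M/s)/n\to\alpha$, it is asymptotic to $\big(1+\frac1{1-\alpha}\big)\sigma^2s/n$ for $\alpha<1$ and to $\sigma^2$ for $\alpha>1$. The minimax risk is $O(\sigma^2s/n)$ on both sides of this threshold.
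\end{abstract}

\section{Introduction}

We ask how far a large number of tasks can protect the Group Lasso against a large number of variables. The setting is the system of regression equations
\begin{equation}\label{model}
y_t=X_t\beta_t^*+W_t,\qquad t=1,\dots,T,
\end{equation}
in which $X_t$ is an $n\times M$ design matrix and $W_1,\dots,W_T$ are independent $N(0,\sigma^2I_n)$ vectors. All the vectors $\beta_t^*$ vanish outside one unknown set of at most $s$ variables.

Lounici, Pontil, Tsybakov and van de Geer \cite{LPTV09} proved that the prediction error of the Group Lasso in this model is, with high probability, at most of order
\begin{equation}\label{known}
\frac{\sigma^2}{\kappa^2}\,\frac sn\Big(1+\frac{\log M}{\sqrt T}\Big),
\end{equation}
where $\kappa$ is a restricted eigenvalue of the design. They later replaced $\sqrt T$ by $T$ \cite{LPTV11}. The first conclusion that they draw from \eqref{known} is that multi-task learning escapes the usual requirement $\log M=o(n)$. Their example is $M=\exp(n^\gamma)$ and $T>n^{2\gamma}$, with $\gamma$ as large as one likes.

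The bound does not establish this conclusion. By a known lower bound from compressed sensing \cite{FPRU}, $\kappa$ vanishes for every design when $s\ge2$ and $s\log(M/s)$ is large compared to $n$. The conclusion could still be true, however, because prediction does not require $\beta^*$ to be identifiable. Indeed, best subset selection attains the rate $\sigma^2s/n$ for every design as soon as $T\ge\log M$. The question is whether the Group Lasso does the same, at least for typical designs.

We show that it fails for every generic design, and for Gaussian designs we locate the point of failure exactly. The reason is an interaction between the tasks. A task with a strong signal is fitted essentially by $\ell_1$ minimization. If $n$ is too small for $\ell_1$ minimization to recover that signal, the fit puts large coefficients on about $n$ variables. To first order, the penalty then charges nothing for using these variables in the other tasks, and each of those tasks uses them to interpolate its noise.

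Section \ref{sec:2} describes the estimator and reviews earlier work. In Section \ref{sec:3} we prove the lower bound for all designs in general position (Theorem \ref{th:generic}). Section \ref{sec:4} gives matching upper and lower bounds, including the constant, for Gaussian designs (Theorem \ref{th:gauss}). In Section \ref{sec:5} we return to the example $M=\exp(n^\gamma)$. There a single nonzero coefficient of polynomial size already makes the Group Lasso inconsistent (Theorem \ref{th:one}), whereas a convex modification attains the rate $\sigma^2s/n$ for independent Gaussian designs (Proposition \ref{prop:cap}).

\section{Method and related work}\label{sec:2}

We keep the notation of \cite{LPTV09}. Stacking the tasks turns \eqref{model} into $y=X\beta^*+W$, with $X$ block diagonal. For $\beta\in\R^{MT}$ let $\beta^j=(\beta_{tj})_{t\le T}$, and put
\[
\|\beta\|_{2,1}=\sum_{j=1}^M\|\beta^j\|,\qquad \|\beta\|_{2,\infty}=\max_{j\le M}\|\beta^j\|,\qquad M(\beta)=|\{j:\beta^j\ne0\}|,
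\]
where $\|\cdot\|$ is the Euclidean norm. We write $X_{tj}$ for the $j$-th column of $X_t$, so that $(X\trans u)^j=(X_{tj}\trans u_t)_{t\le T}$ for $u=(u_1,\dots,u_T)\in\R^{nT}$. For a set $S$ of variables, $X_{tS}$ is the corresponding submatrix, $P_{tS}$ is the orthogonal projector onto its range, and $P_S$ is the block diagonal matrix with blocks $P_{tS}$. Random designs are always independent of $W$. The letter $C$ denotes absolute constants.

The Group Lasso \cite{YL,AEP} with parameter $\lambda>0$ is any solution $\hbeta$ of
\begin{equation}\label{opt}
\min_\beta\ \frac1{nT}\|X\beta-y\|^2+2\lambda\|\beta\|_{2,1}.
\end{equation}
All solutions have the same fitted vector $X\hbeta$. Set
\[
\mu=\lambda nT,\qquad u=y-X\hbeta,\qquad h=X(\hbeta-\beta^*)=W-u .
\]
The optimality conditions for \eqref{opt} can be written as
\begin{equation}\label{kkt}
\|X\trans u\|_{2,\infty}\le\mu,\qquad u\trans X\hbeta=\mu\|\hbeta\|_{2,1}.
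\end{equation}
We study the prediction error and its best value along the regularization path,
\[
L(\lambda,\beta^*)=\frac{\|h\|^2}{nT},\qquad L^*(\beta^*)=\inf_{\lambda>0}L(\lambda,\beta^*).
\]
A lower bound on $L^*$ applies to every tuning rule, including rules that know $\beta^*$. Let $P$ be the projector onto the range of $X$. As $\lambda\to0$, \eqref{kkt} gives $Pu\to0$, so $h=PW-Pu\to PW$. Hence
\begin{equation}\label{trivial}
L^*(\beta^*)\le\|W\|^2/(nT),
\end{equation}
which is the error made by using $y$ itself as the prediction.

We now turn to earlier work. Fast prediction rates for \eqref{opt} are proved in \cite{LPTV09,LPTV11,HZ} under eigenvalue conditions on the design. The minimax lower bounds of \cite{LPTV11} are of order $s/n$ for large $T$, so they cannot detect the effect studied here. In the noiseless problem, uniform joint recovery is known to be no easier than recovery of a single vector \cite{LL}. The latter requires $n$ to be at least of order $s\log(M/s)$ \cite{LN,FPRU}, and for a fixed vector and a Gaussian matrix the threshold is $2s\log(M/s)$ \cite{DT}. Sharp thresholds for support recovery by \eqref{opt} are given by Obozinski, Wainwright and Jordan \cite{OWJ} and by Wang, Liang and Xing \cite{WLX}. These results say when $\beta^*$ or its support is missed. They do not say whether $X\beta^*$ is well estimated.

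Closest to our lower bounds is the work of Bellec \cite{Bellec}, who lets the signal grow in order to bound the prediction error of convex estimators from below, also under data-driven tuning. We use the same limit. His large signal bias does not involve the noise, whereas our bound counts the noise directions that a large signal causes to be fitted. For one task, Donoho, Maleki and Montanari \cite{DMM} found that the worst-case estimation error of the Lasso blows up at the recovery threshold; Theorem \ref{th:gauss} has a similar form. Exact asymptotics for the estimation error of the multivariate Group Lasso, with $n$ proportional to $M$, appear in \cite{CGMT}. Slow prediction rates on specially constructed designs are shown in \cite{DHL,ZWJ}. To our knowledge, neither inconsistency for all generic designs nor the exact worst-case prediction error with many tasks was known.

\section{Lower bound for generic designs}\label{sec:3}

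This section uses only the following condition.

\begin{assumption}\label{gp}
For each $t$, any $n$ columns of $X_t$ are linearly independent.
\end{assumption}

It holds for almost every design, with or without normalization of the columns, and it allows the matrices $X_t$ to be equal. Some such condition is needed, since for designs of rank one even least squares has risk $\sigma^2/n$.

Given $a,b_2,\dots,b_T\in\R^M$, we amplify the first task and consider
\[
\beta(R)=(Ra,b_2,\dots,b_T),\qquad D=\liminf_{R\to\infty}\ nT\,L^*(\beta(R)).
\]
The quantity $D$ is controlled by the single-task problem
\begin{equation}\label{bp}
\min\{\|b\|_1:\ b\in\R^M,\ X_1b=X_1a\}.
\end{equation}

\begin{lemma}\label{lem:limit}
Let $X$ and $W$ be arbitrary. Let $\bar a$ be a solution of \eqref{bp}, let $S$ be its support, and put
\[
{\cal C}(\bar a)=\big\{u\in\R^{nT}:\ X_{1j}\trans u_1=\|X\trans u\|_{2,\infty}\,{\rm sign}(\bar a_j)\ \text{ for all } j\in S\big\}.
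\]
Then every $u\in{\cal C}(\bar a)$ satisfies $P_{tS}u_t=0$ for $t\ge2$, and
\begin{equation}\label{limit}
D\ \ge\ \min_{u\in{\cal C}(\bar a)}\|W-u\|^2\ \ge\ \sum_{t=2}^T\|P_{tS}W_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in{\cal C}(\bar a)$ and $j\in S$. The first coordinate of $(X\trans u)^j$ is at least as large in absolute value as the norm of this vector, so the other coordinates vanish. This proves the first assertion, and with it the second inequality in \eqref{limit}.

Choose $R_k\to\infty$ and $\lambda_k>0$ such that the corresponding errors satisfy $\|h^{(k)}\|^2\to D$. By \eqref{trivial}, $D$ is finite. Passing to a subsequence, we may therefore assume that $u^{(k)}=W-h^{(k)}$ converges to some $u$, and then $D=\|W-u\|^2$. It remains to show that $u\in{\cal C}(\bar a)$.

The function $N(v)=\min\{\|b\|_1:X_1b=v\}$ is a norm on the range of $X_1$. Since $\|\beta\|_{2,1}\ge\|\beta_1\|_1$, the conditions \eqref{kkt} give
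\[
(u^{(k)})\trans X\hbeta^{(k)}\ \ge\ \|X\trans u^{(k)}\|_{2,\infty}\,N(X_1\hbeta_1^{(k)}).
\]
Moreover, $X\hbeta^{(k)}/R_k=(X\beta(R_k)+h^{(k)})/R_k$ tends to $(X_1\bar a,0,\dots,0)$. Dividing by $R_k$ and passing to the limit, we get
\[
\sum_{j\in S}\bar a_j\,X_{1j}\trans u_1\ \ge\ \|X\trans u\|_{2,\infty}\sum_{j\in S}|\bar a_j| .
\]
As $|X_{1j}\trans u_1|\le\|X\trans u\|_{2,\infty}$ for each $j$, equality holds term by term. Thus $u\in{\cal C}(\bar a)$.
\end{proof}

\begin{lemma}\label{lem:fail}
Let $X$ be fixed and satisfy Assumption \ref{gp}, and let $1\le s\le n<M$. Suppose that $a$ has at most $s$ nonzero entries and is not a solution of \eqref{bp}. Then $D/\sigma^2$ is bounded below by a chi-square variable with $(T-1)(n-s+1)$ degrees of freedom.
\end{lemma}

\begin{proof}
The vector $\bar a-a$ is a nonzero element of the kernel of $X_1$, so it has at least $n+1$ nonzero entries. Hence $S$ contains a set $S'$ of $n-s+1$ variables, and every $X_{tS'}$ has rank $n-s+1$. The set $S'$ does not depend on $W$, and \eqref{limit} gives $D\ge\sum_{t\ge2}\|P_{tS'}W_t\|^2$.
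\end{proof}

\begin{theorem}\label{th:generic}
Let $T\ge1$, $2\le s\le n$ and
\begin{equation}\label{regime}
s\log(M/s)\ge 8n .
\end{equation}
For every design satisfying Assumption \ref{gp},
\begin{equation}\label{main}
\Big(1-\frac1T\Big)\Big(1-\frac{s-1}n\Big)\sigma^2\ \le\ \sup_{M(\beta^*)\le s}\E\,L^*(\beta^*)\ \le\ \sigma^2 .
\end{equation}
More precisely, there is a vector $a$ with at most $s$ nonzero entries, depending only on $X_1$, such that the lower bound holds for $\liminf_{R\to\infty}\E L^*(\beta(R))$, whatever $b_2,\dots,b_T$ are.
\end{theorem}

\begin{proof}
Put $k=\lfloor s/2\rfloor$, so that $s/3\le k\le s/2$. Condition \eqref{regime} implies $M>n$ and $M\ge e^8s$, and also
\[
k\log\frac M{4k}\ \ge\ \frac s3\log\frac M{2s}\ \ge\ \frac{8-\log2}3\,n\ >\ n\log9 .
\]
By Lemma \ref{lem:fpru}, some vector $a$ with at most $2k\le s$ nonzero entries is not a solution of \eqref{bp}. Lemma \ref{lem:fail} and Fatou's lemma give the lower bound for $\beta(R)$. If the $b_t$ vanish outside the support of $a$, then $M(\beta(R))\le s$. The upper bound is \eqref{trivial}.
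\end{proof}

We make four comments on this result.

\begin{enumerate}
\item {\it The loss is caused by the estimator.} Let $\tilde\beta$ minimize $\|X\beta-y\|$ subject to $M(\beta)\le s$. Comparison with $\beta^*$ gives $\|X(\tilde\beta-\beta^*)\|\le2\max_{|S|\le2s}\|P_SW\|$. By Gaussian concentration, the risk of $\tilde\beta$ is at most $C\sigma^2(s/n)(1+T^{-1}\log M)$ for every design. For $T\ge\log M$ and $s\le n/2$, the Group Lasso therefore loses a factor of order $n/s$. This happens already for $s=2$, where $\tilde\beta$ is found by examining all pairs of variables.

\item {\it There is no conflict with \eqref{known}.} Let $J$ be the support of $a$ and let $\Delta=(\bar a-a,0,\dots,0)$. Then $X\Delta=0$ and $\|\Delta_{J^c}\|_{2,1}\le\|\Delta_J\|_{2,1}$, so $\kappa=0$. What the theorem adds is that weakening the restricted eigenvalue assumption cannot help. Under \eqref{regime}, the designs for which a uniform bound much smaller than $\sigma^2$ holds form a null set (when $T\ge 2$ and $s\le n/2$).

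\item {\it The tasks can be very similar.} The $b_t$ can have exactly the same support as $a$. If $X_1=\dots=X_T$, more is true. An orthogonal transformation of the task index preserves \eqref{opt}, the prediction error and the law of the noise. So $(Ra,0,\dots,0)$ can be replaced by $T$ identical vectors $\beta_t^*=Ra/\sqrt T$.

\item {\it Other mixed norms fail too.} The proofs apply to the penalty $\sum_j\|\beta^j\|_p$ for any $1<p\le\infty$. The dual exponent $p'$ is finite, so a vector whose first coordinate attains its $\ell_{p'}$-norm has no other nonzero coordinate.
\end{enumerate}

\section{Exact worst-case error for Gaussian designs}\label{sec:4}

We now determine where the failure begins and how the error depends on $M$ before that point.

\begin{assumption}\label{ga}
Each matrix $X_t$ has independent $N(0,1)$ entries. As $n\to\infty$,
\[
s\to\infty,\quad \frac sn\to0,\quad \frac Ms\to\infty,\quad \frac T{\log M}\to\infty,\quad \frac{2s\log(M/s)}n\to\alpha\in[0,\infty].
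\]
\end{assumption}

The joint law of $X_1,\dots,X_T$ is arbitrary, so independent designs and a common design are both covered. There is no upper limit on $T$. Below, a {\it sparse sequence} is a nonrandom sequence of vectors $\beta^*$, indexed by $n$, with $M(\beta^*)\le s$.

\begin{theorem}\label{th:gauss}
Let Assumption \ref{ga} hold.
\begin{itemize}
\item[(i)] Let $\alpha<1$ and $\lambda=\tau\sigma/\sqrt{nT}$, where $\tau>(1-\alpha)^{-1/2}$ is fixed. For every sparse sequence,
\[
L(\lambda,\beta^*)\le\big(1+\tau^2+o_P(1)\big)\frac{\sigma^2s}n .
\]
\item[(ii)] If $\alpha<1$, there is a sparse sequence for which
\[
L^*(\beta^*)=\Big(1+\frac1{1-\alpha}+o_P(1)\Big)\frac{\sigma^2s}n .
\]
If $\alpha=1$, there is one for which $nL^*(\beta^*)/(\sigma^2 s)\to\infty$ in probability.
\item[(iii)] If $\alpha>1$, there is a sparse sequence for which $L^*(\beta^*)=(1+o_P(1))\sigma^2$.
\end{itemize}
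\end{theorem}

By (i) and \eqref{trivial}, the constants in (ii) and (iii) are the worst possible. Thus $M$ remains in the leading term however fast $T$ grows. The value $2$ obtained at $\alpha=0$ agrees with the known minimax risk of soft thresholding of long blocks \cite{DJM}.

We prepare the proof with some notation. Take $\sigma=1$, let $J$ be a set of $s$ variables, and put $\ell=\sqrt{2\log(M/s)}$, so that $\ell\to\infty$ and $s\ell^2/n\to\alpha$. If $\alpha<\infty$, then $\log M=\ell^2/2+\log s=o(n)$. In that case Gaussian concentration gives $\E\max_j\big|\|X_{tj}\|^2/n-1\big|\to0$, and by Markov's inequality
\begin{equation}\label{cols}
\sum_{t=1}^T\max_{j\le M}\big|\|X_{tj}\|^2-n\big|=o_P(nT).
\end{equation}

Let $A$ be an $n\times M$ standard Gaussian matrix and let $z\in\R^s$ be a fixed unit vector. Let $U$ be a function of $A_J$ whose $n-s$ columns form an orthonormal basis of the kernel of $A_J\trans$. Define
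\begin{equation}\label{dec}
q_0=A_J(A_J\trans A_J)^{-1}z,\qquad g=\frac{A_{J^c}\trans q_0}{\|q_0\|},\qquad G=A_{J^c}\trans U .
\end{equation}
Then $A_J$, $g$ and $G$ are independent, and $g$ and $G$ have independent $N(0,1)$ entries. Also, $\|q_0\|^{-2}$ is chi-square with $n-s+1$ degrees of freedom, so $\E\big|n\|q_0\|^2-1\big|\to0$. For $c\in\R$, the solutions of $A_J\trans q=cz$ are
\begin{equation}\label{sol}
q=cq_0+Ux,\quad x\in\R^{n-s},\qquad\text{and then}\qquad A_{J^c}\trans q=c\|q_0\|g+Gx .
\end{equation}

The upper bound rests on the following single-task lemma. Its proof uses a Gaussian width computation of a type that is standard in compressed sensing \cite{CRPW}.

\begin{lemma}\label{lem:cert}
Let $\alpha<\infty$ and $\varepsilon>0$. There is a vector $q=q(A,z)$ with $A_J\trans q=z$ such that, uniformly over unit vectors $z$,
\[
\E\big(n\|q\|^2-1-\varepsilon\big)_+\to0,\qquad
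\E\big(s\|A_{J^c}\trans q\|_\infty^2-\alpha-\varepsilon\big)_+\to0 .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $d(g)$ be the Euclidean distance from $g$ to the cube $[-\ell,\ell]^{M-s}$. Since $\E(|g_j|-\ell)_+^2\le e^{-\ell^2/2}=s/M$, we have $\E d(g)^2\le s$. For every $w$,
\begin{equation}\label{width}
g\trans w\le\ell\|w\|_1+d(g)\|w\| .
\end{equation}
Hence the set $K=\{w:\|w\|=1,\ \ell\|w\|_1\le\sqrt n/4\}$ satisfies $\E\max_{w\in K}g\trans w\le\sqrt n/4+\sqrt s$. By Lemma \ref{lem:std}(a,b) and $s=o(n)$, the event
\[
{\cal A}=\Big\{d(g)\le\eta\sqrt n/4,\ \ \min_{w\in K}\|G\trans w\|\ge\sqrt n/4\Big\}
\]
has probability at least $1-2e^{-c_\eta n}$ for large $n$, where $c_\eta>0$.

On $\cal A$, every $w$ satisfies $\sqrt n\|w\|/4\le\ell\|w\|_1+\|G\trans w\|$, as one sees by considering whether or not $w/\|w\|\in K$. So \eqref{width} gives $g\trans w\le(1+\eta)\ell\|w\|_1+\eta\|G\trans w\|$. By the minimax theorem, on $\cal A$,
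\[
\min_{\|x\|\le\eta}\|g+Gx\|_\infty=\max_{\|w\|_1\le1}\big(g\trans w-\eta\|G\trans w\|\big)\le(1+\eta)\ell .
\]
Whether or not $\cal A$ holds, let $x$ be the minimizer of least norm and set $q=q_0+\|q_0\|Ux$. Then
\[
\|q\|^2\le(1+\eta^2)\|q_0\|^2,\qquad
\|A_{J^c}\trans q\|_\infty^2\le\|q_0\|^2\big((1+\eta)^2\ell^2+\|g\|_\infty^2{\bf 1}_{{\cal A}^c}\big).
\]
By Cauchy--Schwarz, $\E\|g\|_\infty^2{\bf 1}_{{\cal A}^c}\le Ce^{-c_\eta n/2}\log M\to0$, and this variable is independent of $q_0$. The claims follow on choosing $\eta$ so that $\eta^2<\varepsilon$ and $(1+\eta)^2\alpha<\alpha+\varepsilon$. None of the bounds depends on $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}(i)]
Let $J$ contain the variables used by $\beta^*$. For $j\in J$ let $z^j=\beta^{*j}/\|\beta^{*j}\|$, or any unit vector if $\beta^{*j}=0$. The vectors $z_t=(z_{tj})_{j\in J}$ satisfy $\sum_t\|z_t\|^2=s$. Fix $\varepsilon>0$ with $1+\tau^2(\alpha+\varepsilon)<\tau^2$, and define $q\in\R^{nT}$ by
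\[
q_t=\|z_t\|\;q\big(X_t,z_t/\|z_t\|\big),\qquad q_t=0\ \text{ if } z_t=0 .
\]
We average the bounds of Lemma \ref{lem:cert} with the weights $\|z_t\|^2/s$ and apply Markov's inequality. This gives
\begin{equation}\label{qb}
\|q\|^2\le\big(1+\varepsilon+o_P(1)\big)\frac sn,\qquad
\max_{j\notin J}\|(X\trans q)^j\|^2\le\alpha+\varepsilon+o_P(1).
\end{equation}

Recall that $\mu=\tau\sqrt{nT}$, and put $v=W-P_JW+\mu q$. For $j\in J$ we have $(X\trans v)^j=\mu z^j$. For $j\notin J$, conditionally on $X$, the vector $(X\trans v)^j$ is Gaussian with mean $\mu(X\trans q)^j$. Its coordinates are independent, with variances at most $\|X_{tj}\|^2$. By Lemma \ref{lem:std}(a), with probability at least $1-1/M$, all $j\notin J$ satisfy
\[
\|(X\trans v)^j\|\le\Big(\sum_t\|X_{tj}\|^2+\mu^2\|(X\trans q)^j\|^2\Big)^{1/2}+2\sqrt{\log M}\,\max_{t,k}\|X_{tk}\| .
\]
The square of the last term is $O_P\big((n+\log(MT))\log M\big)=o_P(nT)$. By \eqref{cols} and \eqref{qb},
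\[
\max_{j\notin J}\|(X\trans v)^j\|^2\le\big(1+\tau^2(\alpha+\varepsilon)+o_P(1)\big)nT .
\]
So, with probability tending to one, $\|X\trans v\|_{2,\infty}\le\mu$ and $v\trans X\beta^*=\mu\|\beta^*\|_{2,1}$.

We finish with the usual subgradient comparison (see \cite{OH}). On this event, \eqref{kkt} gives
\[
(u-v)\trans h=(u-v)\trans X\hbeta+(v-u)\trans X\beta^*\ge0 .
\]
Since $u=W-h$, it follows that $\|h\|\le\|W-v\|$. Therefore
\[
\|h\|^2\le\|P_JW\|^2+\mu^2\|q\|^2-2\mu q\trans P_JW\le\big(1+\tau^2(1+\varepsilon)+o_P(1)\big)sT ,
\]
because $\|P_JW\|^2$ is chi-square with $sT$ degrees of freedom and the cross term is $O_P(\sqrt{sT})$. As $\varepsilon$ can be taken arbitrarily small, (i) follows.
\end{proof}

For the lower bounds, let $a$ be the indicator vector of $J$ and let $b_2,\dots,b_T$ be any fixed vectors supported in $J$. It is enough to bound $D$. Indeed, for fixed $n$ the probability that $nTL^*(\beta(R))<D-1$ tends to zero as $R\to\infty$. We can thus take $\beta^*=\beta(R_n)$, with a nonrandom $R_n$ for which this probability is at most $1/n$.

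Let $\cal F$ be the event that $a$ is not a solution of \eqref{bp}. Almost surely the columns of each $X_t$ are in general position, and $\cal F$ can then occur only if $M>n$. Lemma \ref{lem:fail}, applied conditionally on $X$, gives
\begin{equation}\label{onF}
D\ge(1-o_P(1))\,nT\qquad\text{on }{\cal F}.
\end{equation}

We use \eqref{dec} with $A=X_1$ and $z=s^{-1/2}(1,\dots,1)\trans$. Put $m=\lceil3s\ell^2\rceil$, and let $Q\subset J^c$ index the $m$ largest coordinates of $g$. For fixed $\varepsilon\in(0,1)$, the number of coordinates exceeding $(1-\varepsilon)\ell$ is binomial with mean $s(M/s)^{1-(1-\varepsilon)^2+o(1)}$, which is of larger order than $m$. So $Q$ is well defined for large $n$, and
\begin{equation}\label{top}
\sqrt s\,\|q_0\|\min_{j\in Q}g_j\ \ge\ (1-o_P(1))\,\ell\sqrt{s/n}.
\end{equation}
Given $A_J$ and $g$, the rows $G_j$, $j\in Q$, of $G$ are independent standard Gaussian vectors in $\R^{n-s}$.

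\begin{proof}[Proof of Theorem \ref{th:gauss}(iii)]
By \eqref{onF} and \eqref{trivial}, we only need $\Pr({\cal F})\to1$. This is the failure side of the threshold of \cite{DT}. We include a short argument that covers our range of parameters.

Since $\alpha>1$, we have $m\ge3n$ for large $n$. By Lemma \ref{lem:std}(d), with probability tending to one, every $x$ satisfies $G_j\trans x\ge0$ for some $j\in Q$. If $a$ solves \eqref{bp}, linear programming duality provides $q$ with $X_{1J}\trans q=\sqrt s\,z$ and $\|X_1\trans q\|_\infty\le1$. Then \eqref{sol} yields $\sqrt s\|q_0\|\min_{j\in Q}g_j\le1$. By \eqref{top} and $\alpha>1$, the probability of this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}(ii)]
The upper bound follows from (i) by letting $\tau^2$ decrease to $1/(1-\alpha)$. On $\cal F$, the lower bound follows from \eqref{onF} and $n/s\to\infty$. Off $\cal F$, Lemma \ref{lem:limit} applies with $\bar a=a$.

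Accordingly, in this proof $u$ denotes a point of ${\cal C}(a)$ nearest to $W$, and we set
\[
h=W-u,\qquad \mu=\|X\trans u\|_{2,\infty},\qquad\theta=\mu/\sqrt{nT}.
\]
Fix $0<B<1+1/(1-\alpha)$, where any finite $B$ is allowed if $\alpha=1$. We must show that the event $\{\|h\|^2\le BsT\}$ has probability tending to zero. All the estimates below are made on this event.

{\it Step 1: the error on the true variables.} By the definition of ${\cal C}(a)$ and \eqref{sol}, we have $u_1=\mu\sqrt s\,q_0+Ux$ with $x=U\trans(W_1-h_1)$. In particular $\|P_{1J}u_1\|=(1+o_P(1))\theta\sqrt{sT}$. Since $\|P_{1J}W_1\|=O_P(\sqrt s)$ and $\|h\|^2\le BsT$, we get $\theta=O_P(1)$. Using $P_{tJ}u_t=0$ for $t\ge2$, we obtain
\begin{equation}\label{step1}
\|h\|^2\ge\|P_{1J}(W_1-u_1)\|^2+\sum_{t\ge2}\|P_{tJ}W_t\|^2\ge\big(\theta^2+1-o_P(1)\big)sT .
\end{equation}

{\it Step 2: the first task on $Q$.} The vector $\bar G=m^{-1}\sum_{j\in Q}G_j$ has norm $O_P(\sqrt{n/m})$, and $(\bar G,U)$ is independent of $W$. Since $m/s\to\infty$,
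\[
|\bar G\trans x|\le|\bar G\trans U\trans W_1|+\|\bar G\|\,\|h\|=O_P\big(\sqrt{nsT/m}\big)=o_P(\sqrt{nT}).
\]
By \eqref{sol} and \eqref{top}, the average of $X_{1j}\trans u_1$ over $j\in Q$ is at least $(\theta\sqrt\alpha-o_P(1))\sqrt{nT}$. Jensen's inequality gives
\begin{equation}\label{step2}
\frac1m\sum_{j\in Q}(X_{1j}\trans u_1)^2\ge\big(\alpha\theta^2-o_P(1)\big)nT .
\end{equation}

{\it Step 3: the other tasks on $Q$.} Put $H_t=X_{tQ}X_{tQ}\trans$ and $V=\sum_{t\ge2}{\rm tr}(H_t^2)$. Lemma \ref{lem:s4} is uniform over sets of size $m$, so it applies whatever the dependence between $Q$ and $X_t$. It gives
\[
\frac{s\,\E V}{Tm^2n^2}\le C\Big(\frac sn+\frac sm+\frac{s\log^2(eM/s)}{n^2}\Big)\to0 ,
\]
where the last term is $O(1/s)$ because $\alpha<\infty$. Thus $\sqrt{sTV}=o_P(mnT)$.

Conditionally on $X$, the variable $\sum_{t\ge2}W_t\trans H_tW_t$ has variance $2V$ and mean $\sum_{t\ge2}{\rm tr}H_t$. By \eqref{cols}, this mean equals $(1+o_P(1))mnT$. The conditional mean of $\sum_{t\ge2}\|H_tW_t\|^2$ is $V$. As the $H_t$ are positive semidefinite,
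\begin{align}
\sum_{j\in Q}\sum_{t\ge2}(X_{tj}\trans u_t)^2
&\ge\sum_{t\ge2}W_t\trans H_tW_t-2\|h\|\Big(\sum_{t\ge2}\|H_tW_t\|^2\Big)^{1/2}\nonumber\\
&\ge(1-o_P(1))\,mnT .\label{step3}
\end{align}

{\it Step 4: conclusion.} For every $j$ we have $\sum_t(X_{tj}\trans u_t)^2\le\theta^2nT$. Averaging over $Q$ and using \eqref{step2} and \eqref{step3}, we find
\[
\theta^2\ge\alpha\theta^2+1-o_P(1).
\]
For $\alpha=1$ this can hold only with probability tending to zero. For $\alpha<1$ it combines with \eqref{step1} to give $B\ge1+1/(1-\alpha)-o_P(1)$, and the same conclusion follows from the choice of $B$.
\end{proof}

\section{Exponentially many variables}\label{sec:5}

The lower bounds above do not specify the amplitude $R$. It cannot be small: for $T\ge\log M$, the slow rate bound in \cite[Theorem 3.1]{LPTV11} gives consistency whenever $\|\beta^*\|_{2,1}=o(\sigma\sqrt{nT})$. In the example $M=\exp(n^\gamma)$ with $\gamma>1$, we now show that an amplitude of order $\sigma n\sqrt T$ is enough, even with one nonzero coefficient.

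\begin{assumption}\label{iso}
All columns $X_{tj}$ have norm $\sqrt n$. The matrix $X_1$ is fixed. For each $t\ge2$, the columns of $X_t$ are independent and satisfy $\E X_{tj}X_{tj}\trans=I_n$.
\end{assumption}

After conditioning on $X_1$, this covers designs with independent random signs and designs with independent uniform columns on the sphere.

\begin{theorem}\label{th:one}
Let Assumption \ref{iso} hold. Let $0<\delta<1/4$, $T\ge2/\delta$ and $\log M\ge2n\log(192n/\delta^2)$. There is an index $k$, depending only on $X_1$ and $\delta$, with the following property. If the only nonzero coefficient of $\beta^*$ is $\beta^*_{1k}=R\ge128\,\sigma n\sqrt T/\delta^2$, then
\[
L^*(\beta^*)\ge(1-4\delta)^2\sigma^2
\]
with probability at least $1-2e^{-\delta^2nT/2}-nTe^{-\sqrt M/(8n)}$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\delta^2/(32n)$. The unit sphere of $\R^n$ is covered by at most $(6/\varepsilon)^n\le\sqrt M$ balls of radius $\varepsilon/2$. So there are a set $S$ with $|S|\ge\sqrt M$ and an index $k\in S$ such that $\|X_{1j}-X_{1k}\|\le\varepsilon\sqrt n$ for all $j\in S$. Write $w=\|W\|$ and $w'=(\sum_{t\ge2}\|W_t\|^2)^{1/2}$. We have $\E w'\ge\sigma\sqrt{n(T-1)-1}\ge(1-\delta)\sigma\sqrt{nT}$. By Lemma \ref{lem:std}(a,e), with the stated probability,
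\begin{equation}\label{good}
w\le2\sigma\sqrt{nT},\qquad w'\ge(1-2\delta)\sigma\sqrt{nT},\qquad X_{tS}X_{tS}\trans\succeq\tfrac12|S|I_n\quad(t\ge2).
\end{equation}

Work on this event and fix any $\lambda>0$. We may assume that $\|h\|\le w$, since otherwise $\|h\|\ge w'$ and the bound holds. Then $\|u\|\le2w$. Also $\hbeta\ne0$, because $R\sqrt n>w$. So \eqref{kkt} gives $\mu=\|X\trans u\|_{2,\infty}\le2\sqrt n\,w$, and
\[
R\,X_{1k}\trans u_1+2w^2\ \ge\ u\trans X\hbeta\ \ge\ \mu\|\hbeta_1\|_1\ \ge\ \frac{\mu\|X_1\hbeta_1\|}{\sqrt n}\ \ge\ \mu R-2w^2 .
\]
Hence $\mu-X_{1j}\trans u_1\le4w^2/R+2\varepsilon\sqrt n\,w$ for every $j\in S$. For these $j$,
\[
\sum_{t\ge2}(X_{tj}\trans u_t)^2\le\mu^2-(X_{1j}\trans u_1)^2\le2\mu(\mu-X_{1j}\trans u_1)\le w^2\Big(\frac{16\sqrt n\,w}R+8\varepsilon n\Big)\le\frac{\delta^2w^2}2 .
\]
Averaging over $S$ and using \eqref{good}, we get $\sum_{t\ge2}\|u_t\|^2\le\delta^2w^2$. Therefore $\|h\|\ge w'-\delta w\ge(1-4\delta)\sigma\sqrt{nT}$.
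\end{proof}

In all our examples, the residual of one task (after a rotation of the tasks, in the case of identical signals) exhausts the constraint in \eqref{kkt}. This suggests capping the residual of each task. Let $(\tilde\beta,\tilde e)$ solve the convex problem
\begin{equation}\label{cap}
\min_{\beta\in\R^{MT},\ e\in\R^{nT}}\ \frac12\|y-X\beta-e\|^2+\mu\|\beta\|_{2,1}+\nu\sum_{t=1}^T\|e_t\| ,
\end{equation}
and predict $X\beta^*$ by $\tilde f=X\tilde\beta+\tilde e$. A task-wise penalty of this kind was introduced in \cite{GYZ} to handle outlier tasks. For independent designs it removes the upper limit on $M$ in terms of $n$. The proof uses the primal-dual witness method, as in \cite{OWJ}.

\begin{proposition}\label{prop:cap}
Let $X_1,\dots,X_T$ be independent standard Gaussian matrices, let $1\le s\le n/4$ and $M\ge n$, and let $M(\beta^*)\le s$. If $\nu=\sigma\sqrt n$ and $\mu=\nu(\sqrt T+2\sqrt{\log M})$, then
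\[
\frac1{nT}\,\E\|\tilde f-X\beta^*\|^2\le C\sigma^2\,\frac sn\Big(1+\frac{\log M}T\Big).
\]
\end{proposition}

\begin{proof}
By convex duality, $\tilde u=y-\tilde f$ is the projection of $y$ onto
\[
{\cal K}=\{v:\ \|X\trans v\|_{2,\infty}\le\mu,\ \ \max_t\|v_t\|\le\nu\}.
\]
Let $J$ be a set of $s$ variables containing those used by $\beta^*$. Let ${\cal K}_J$ be obtained from $\cal K$ by dropping the constraints on $(X\trans v)^j$ for $j\notin J$, and let $u^\circ$ be the projection of $y$ onto ${\cal K}_J$.

Condition on $W$ and on the columns in $J$, which determine $u^\circ$. For $j\notin J$, the coordinates of $(X\trans u^\circ)^j$ are then independent centered Gaussians with variances at most $\nu^2$. By Lemma \ref{lem:std}(a), with conditional probability at least $1-1/M$ we have $u^\circ\in{\cal K}$, and so $\tilde u=u^\circ$. Since $\|W-\tilde u\|^2\le2\|W\|^2+2\nu^2T$, the exceptional event contributes at most $4\sigma^2nT/M\le4\sigma^2T$ to $\E\|\tilde f-X\beta^*\|^2=\E\|W-\tilde u\|^2$.

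It remains to bound $\|W-u^\circ\|$. If $v\in{\cal K}_J$ and $P_Jv=P_Ju^\circ$, then
\[
(W-u^\circ)\trans(v-u^\circ)=(y-u^\circ)\trans(v-u^\circ)\le0,
\]
whence $\|W-u^\circ\|\le\|W-v\|$. Take $v_t$ to be $P_{tJ}u_t^\circ$ plus the projection of $W_t-P_{tJ}W_t$ onto the centered ball of radius $\nu-\|P_{tJ}u_t^\circ\|$. This $v$ has both properties, and
\[
\|W_t-v_t\|\le\|P_{tJ}W_t\|+(\|W_t\|-\nu)_++2\|P_{tJ}u_t^\circ\| .
\]
The first two terms have second moments at most $s\sigma^2$ and $\sigma^2$. By Lemma \ref{lem:std}(c), the smallest singular value of $X_{tJ}$ is at least $\sqrt n/4$, except with probability $e^{-n/32}$. Since $\sum_t\|X_{tJ}\trans u_t^\circ\|^2\le s\mu^2$ and $\|u_t^\circ\|\le\nu$,
\[
\E\sum_t\|P_{tJ}u_t^\circ\|^2\le\frac{16s\mu^2}n+T\nu^2e^{-n/32}\le C\sigma^2s(T+\log M).
\]
Adding these bounds proves the proposition.
\end{proof}

\appendix
\section{Auxiliary results}

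The first lemma is Lemma 2.4 of \cite{FPRU} with $p=1$.

\begin{lemma}\label{lem:fpru}
Let $A$ be an $n\times M$ matrix with $n<M$, and let $1\le k<M/2$. If every vector $a$ with at most $2k$ nonzero entries minimizes $\|b\|_1$ subject to $Ab=Aa$, then $n\log9\ge k\log(M/(4k))$.
\end{lemma}

The second lists the standard probabilistic facts used above.

\begin{lemma}\label{lem:std}
Let $g$ be a standard Gaussian vector in $\R^p$, let $A$ be a $d\times p$ standard Gaussian matrix, and let $r>0$.
\begin{itemize}
\item[(a)] {\rm(Gaussian concentration, see \cite{BLM}.)} If $f$ is $1$-Lipschitz, then ${\rm Var}f(g)\le1$ and $\Pr(f(g)>\E f(g)+r)\le e^{-r^2/2}$.
\item[(b)] {\rm(Gordon \cite{Gordon}.)} If $K$ is a nonempty closed subset of the unit sphere, then with probability at least $1-e^{-r^2/2}$,
\[
\min_{w\in K}\|Aw\|\ge\sqrt{d-1}-\E\max_{w\in K}g\trans w-r .
\]
\item[(c)] {\rm(See \cite{DS}.)} If $p\le d$, the smallest singular value of $A$ is at least $\sqrt d-\sqrt p-r$ with probability at least $1-e^{-r^2/2}$.
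\item[(d)] {\rm(Wendel \cite{Wendel}.)} The probability that $m$ independent standard Gaussian vectors in $\R^d$ all lie in some open half-space $\{v:v\trans x<0\}$ equals $2^{1-m}\sum_{i=0}^{d-1}\binom{m-1}i$.
\item[(e)] {\rm(Matrix Chernoff bound \cite{Tropp}.)} If $\xi_1,\dots,\xi_m\in\R^d$ are independent, with $\|\xi_i\|^2=d$ and $\E\xi_i\xi_i\trans=I_d$, then $\sum_i\xi_i\xi_i\trans\succeq(m/2)I_d$ with probability at least $1-de^{-m/(8d)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:s4}
If $A$ is an $n\times M$ standard Gaussian matrix and $1\le m\le M$, then
\[
\E\max_{|Q|=m}{\rm tr}\big((A_QA_Q\trans)^2\big)\le C\big(mn(m+n)+m^2\log^2(eM/m)\big).
\]
\end{lemma}

\begin{proof}
The function $f(A_Q)=[{\rm tr}((A_QA_Q\trans)^2)]^{1/4}$ is the Schatten $4$-norm, so it is $1$-Lipschitz for the Frobenius norm. For fixed $Q$, summing the expected squared entries of $A_Q\trans A_Q$ gives $\E f(A_Q)^4=mn(m+n+1)$. There are at most $(eM/m)^m$ sets $Q$. By Lemma \ref{lem:std}(a) and the union bound,
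\[
\Pr\Big(\max_{|Q|=m}f(A_Q)>\big(mn(m+n+1)\big)^{1/4}+\sqrt{2m\log(eM/m)}+r\Big)\le e^{-r^2/2}.
\]
Integration over $r$ gives the bound on the fourth moment.
\end{proof}

\end{document}
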